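# A Short Proof of the Cube Law for the Wiring of Locally Connected Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an unbounded square grid of nodes, each connected by dedicated straight wires to all other nodes at most $D$ rows and $D$ columns away. Hammerstrom gave an explicit bound on the number of wires that pass through one grid square. He concluded that, in his cost model, the metal area per node is $O(n^3)$ for receptive fields of $n$ nodes. This report proves his bound, for every $D\ge 1$, by counting the values of a floor function. The argument needs no figure and no estimate of areas. It gives the smaller bound $2D(D+1)(2D+1)$, which for this layout is asymptotically exact.

## 1. INTRODUCTION

A neural network built directly in silicon needs a wire for each connection, and only a few layers of metal are available to carry these wires. Restricting each node to its nearest neighbors keeps the wires short. Even then, enlarging the neighborhood makes them both more numerous and longer.

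Hammerstrom measured this effect in a technical report [Ham88], which has a conference version [Ham87]. Theorem 5 of the report concerns an unbounded grid in which each receptive field is $2D$ squares on a side. It states that the number $W$ of wires through one square is at most

$$
B(D)=4\left[(D+1)^2-D\right]+\sum_{d=1}^{D-1}(8d+4)\left[(D+1)^2-\frac{(D+1)^2d}{d+1}-\frac{\sqrt2}{2}\left(d+\frac12\right)\right]. \tag{1}
$$

This theorem is the source of the report's *cube law* for interconnect area, and it is the result proved here. The report's other theorems concern decoding error. They are independent of this one, and I neither use nor reprove them.

The only earlier proof of (1) known to me is the original. It sorts the nodes into rings around the square and considers, for each node, the wedge of its receptive field that lies behind the square. The area of the wedge is estimated by removing three triangles from a quadrant, and that area then stands in for the number of nodes in the wedge.

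### 1.1. How to Count the Wires

I sort the wires by displacement instead. Wires with the same displacement are translates of one another, so the number of them that pass through one square equals the number of squares visited by one of them. A wire that moves $a$ columns and $b$ rows visits at most $|a|+|b|$ squares, and it remains only to add up these numbers.

Both ingredients are old. The first is the simplest lattice case of the double counting known as the mass-transport principle [LyP16, Chapter 8]. In VLSI, the corresponding relation between channel density and mean wire length appears in El Gamal's stochastic wiring model [ElG81]. The second comes from the familiar puzzle of counting the squares crossed by the diagonal of a rectangle [Bog]. The contribution of this report is to use them to obtain (1). Everything needed is proved below.

## 2. NETWORK MODEL

As in [Ham88], a node is called a CN (connection node).

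**Definition 1:** Let $D\ge1$ be an integer. There is a CN at each point of $\mathbb Z^2$. The set of *displacements* is

$$
V=\{(a,b)\in\mathbb Z^2:\ |a|\le D,\ |b|\le D,\ (a,b)\neq(0,0)\}.
$$

For each $p\in\mathbb Z^2$ and $v\in V$ there is one *wire*, the straight segment from $p$ to $p+v$. The *receptive field size*, counting the CN itself, is $n=(2D+1)^2$. □

Opposite connections between two CNs are thus two separate wires.

**Definition 2:** Let $Q=[0,1)^2$. The wire from $p$ to $p+v$ *passes through* $Q$ if $p+tv\in Q$ for some $0<t<1$. Let $w(v)$ be the number of wires with displacement $v$ that pass through $Q$, and let $W=\sum_{v\in V}w(v)$. □

By translation, the choice of square is immaterial. Every wire that enters the interior of the square is counted, and a wire running along a grid line is charged to just one of the two adjacent squares. The treatment of the boundary is informal in [Ham88], so Section 3.2 shows that the bound also holds when such a wire is charged to both.

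**Definition 3** ([Ham88], equation 41)**:** With $m_l$ layers of metal of pitch $m_w$, the *metal area* per CN is

$$
A_{MI}=\left(\frac W2\cdot\frac{m_w}{m_l}\right)^2 . \tag{2}
$$

□

## 3. CONNECTIVITY COSTS

### 3.1. Wires Through a Single Square

**Theorem 1:** For the grid of straight wires in Definition 1, and every $D\ge1$,

$$
W\ \le\ 2D(D+1)(2D+1)\ \le\ B(D). \tag{3}
$$

**Proof:** Fix $v=(a,b)$. The point $p+tv$ lies in $Q$ exactly when $p=-(\lfloor ta\rfloor,\lfloor tb\rfloor)$. Therefore

$$
w(v)=\#\{(\lfloor ta\rfloor,\lfloor tb\rfloor):\ 0<t<1\}. \tag{4}
$$

As $t$ increases, $\lfloor ta\rfloor$ changes $|a|-1$ times, or never if $a=0$, and likewise for $\lfloor tb\rfloor$. The pair has one initial value and gains at most one more at each change. Since $v\ne0$, this gives $w(v)\le|a|+|b|$. Summing over $V$,

$$
W\le\sum_{a=-D}^{D}\ \sum_{b=-D}^{D}\bigl(|a|+|b|\bigr)=2D(D+1)(2D+1).
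$$

The second inequality in (3) is arithmetic. Term $d$ of the sum in (1) is

$$
\frac{8d+4}{d+1}(D+1)^2-\sqrt2\,(2d+1)^2\ \ge\ 6(D+1)^2-2\left[(d+1)^3-d^3\right],
$$

because $d\ge1$ and $\sqrt2\,(2d+1)^2\le\frac32(2d+1)^2\le 6d^2+6d+2$. The cubes telescope, so

$$
\begin{aligned}
B(D)&\ge4(D^2+D+1)+6(D-1)(D+1)^2-2(D^3-1)\\
&=2D(D+1)(2D+1)+4D(D-1),
\end{aligned}
$$

and $4D(D-1)\ge0$. □

This completes the proof of Hammerstrom's theorem. His Corollary 6 and the cube law follow with explicit constants.

**Corollary 2:** For the same layout, $W=O(D^3)$, and the metal area (2) satisfies

$$
A_{MI}\le\frac{n(n-1)^2}{16}\left(\frac{m_w}{m_l}\right)^2. \tag{5}
$$

**Proof:** Since $n-1=4D(D+1)$ and $\sqrt n=2D+1$, Theorem 1 gives $W\le\frac12(n-1)\sqrt n$. Substitute this into (2). □

The next two subsections are supplements, and are not needed for Theorem 1.

### 3.2. Wires Along the Boundary

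The count of changes in (4) gives slightly more than was used above:

$$
w(a,b)=|a|+|b|\ \text{ if } ab=0,\qquad w(a,b)\le|a|+|b|-1\ \text{ if } ab\ne0. \tag{6}
$$

This slack is enough to pay for wires along all four sides of the square.

**Corollary 3:** The inequalities (3) remain true if $W$ is replaced by the number of wires that share a segment of positive length with the closed square $[0,1]^2$.

**Proof:** Such a wire either enters the interior or runs along a side. Wires that enter the interior, or run along the bottom or left side, are already counted in $W$. By translation and (6), the top and right sides add $4(1+\dots+D)=2D(D+1)$ wires. There are $4D^2$ displacements with $ab\neq0$, so (6) also gives $W\le 2D(D+1)(2D+1)-4D^2$. Finally, $2D(D+1)\le4D^2$. □

One cannot go on to count every wire that merely touches the square, since the original statement would then be false. For $D=1$, each corner is an endpoint of 16 wires and 12 wires join two corners. Thus $64-12=52$ wires touch the square, whereas $B(1)=12$.

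### 3.3. Accuracy of the Bound

The right side of (1) is asymptotic to $(8-\frac43\sqrt2)D^3\approx6.11D^3$, while the middle term of (3) is asymptotic to $4D^3$. The second constant is the true one.

**Theorem 4:** For the grid of straight wires in Definition 1, and every $D\ge1$,

$$
W\ge2D(D+1)(2D+1)-4D^2(1+\ln D). \tag{7}
$$

Consequently, as $D\to\infty$, $W\sim4D^3$ and $A_{MI}\sim\frac{n^3}{16}(m_w/m_l)^2$.

**Proof:** Suppose $ab\ne0$, and put $g=\gcd(|a|,|b|)$. The coordinates in (4) change at the times $i/|a|$ and $j/|b|$ in $(0,1)$, and exactly $g-1$ times are common to the two lists. Together these times cut $(0,1)$ into $|a|+|b|-g$ open intervals. Both coordinates are monotone, so the pair takes different values on different intervals. Hence $w(a,b)\ge|a|+|b|-g$.

By (6), nothing is lost when $ab=0$. In each of the four open quadrants, at most $(D/g)^2$ displacements have greatest common divisor $g$. The total loss relative to $\sum_V(|a|+|b|)$ is therefore at most

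$$
4\sum_{g=1}^{D}g\left(\frac Dg\right)^2\le4D^2(1+\ln D).
$$

This proves (7). The asymptotic statements follow from (2), (3) and (7). □

## 4. SUMMARY AND CONCLUSIONS

On a square grid with straight, dedicated wires, the number of wires through a square is at most the sum of the Manhattan lengths of the wires leaving one CN. A square receptive field of size $n$ has about $n$ such wires, of mean Manhattan length about $\sqrt n/2$. Their total is less than $n^{3/2}/2$, and squaring it in the area formula (2) gives the cube law.

This count proves Hammerstrom's explicit bound for every $D\ge1$, and it determines the leading constant for this layout. It makes no claim about designs in which several connections share a wire.
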